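\documentclass[12pt, leqno]{article}
\usepackage{amsmath,amsfonts,amssymb,hyperref}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\ang}[1]{\langle #1\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\bn}{{\mathbf n}}
\newcommand{\bmo}[1]{\|#1\|_{\rm BMO}}
\newcommand{\pf}{{\it Proof: }}
\newcommand{\eof}{\hfill {\it Q.E.D.} \vspace*{0.3cm}}

\title{Time-Inconsistent Portfolio Choice in Complete Markets: A Signature Condition for Uniqueness of Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}

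\begin{document}
\maketitle

\begin{abstract}
In this paper, we study open-loop equilibria for an investor who maximizes a nonlinear function of the conditional law of terminal wealth. The market is Brownian and complete, with a bounded market price of risk. The criterion is smooth, cash-additive and risk averse, and its risk tolerance satisfies a linear growth condition. We show that if its Hessian in the probabilities has only one positive direction, then there is exactly one equilibrium among all adapted strategies satisfying a moment condition. This holds on any horizon when the market price of risk is a measurable function of a uniformly elliptic diffusion, and on short horizons without that restriction. For strongly concave pairwise criteria with the same signature, it holds on any horizon with no Markov assumption. The proofs rest on a reverse Cauchy--Schwarz inequality for the measure-valued martingale of conditional laws. Finally, we show that the signature condition cannot be dropped: a smooth, monotone and concave criterion can have a continuum of equilibria in which the investor gambles at fair odds.
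\end{abstract}

{\bf AMS subject.} 91G10, 93E20, 60H10, 60G44

\section{Introduction}

A criterion that is nonlinear in probabilities is in general time-inconsistent. Following Strotz \cite{Strotz}, one then looks for an equilibrium of the game played by the successive selves of the decision maker. In continuous time there is a feedback version of this notion, see Bj\"ork, Khapko and Murgoci \cite{BKM}, and an open-loop version, due to Hu, Jin and Zhou \cite{HJZ12}.

In \cite{HJZ17}, Hu, Jin and Zhou argue that a solution concept of this kind should be judged by whether it yields a unique solution. They prove uniqueness for a scalar linear--quadratic (LQ) problem and for mean--variance portfolio selection in a complete market, and they leave existence and uniqueness for non-LQ problems open. T. Wang \cite{TW} obtains further uniqueness results for mean--variance problems with random coefficients, and Hamaguchi \cite{Ham} solves a general flow of forward--backward equations on short horizons.

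For criteria that depend on the whole conditional law, equilibria have mostly been found by an ansatz. Hu, Jin and Zhou \cite{HJZ21} treat rank-dependent utility. The work closest to ours is that of Liang, Xia and Yuan \cite{LXY}. They prove verification theorems for general law-dependent preferences, construct deterministic equilibria for betweenness preferences, and handle random coefficients for weighted utility through a two-dimensional quadratic backward stochastic differential equation (BSDE). Wang, Liu, Bensoussan, Yiu and Wei \cite{WLBYW} construct deterministic equilibria for criteria with higher moments. Wang, Liu and Wei \cite{WLW} characterize the equilibria of such problems, and solve a mean--variance--skewness problem with random parameters through a quadratic BSDE. These papers do not identify a property of general preferences that makes the equilibrium unique.

In this paper we identify such a property. Let $V(\mu)$ be the value that the investor assigns to the law $\mu$ of terminal wealth. If $V$ is cash-additive, then its Hessian $D^2V(\mu)$, evaluated in the direction of a translation of $\mu$, equals the investor's average risk aversion. So the Hessian has a positive direction whenever that risk aversion is positive. Our {\it signature condition} is that it has no second one. This holds for mean--variance, for mean--deviation criteria, for optimized certainty equivalents, and for all smooth criteria that are quasi-concave in probabilities.

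We work in a complete market with a bounded market price of risk $\theta$. Besides cash-additivity, we assume that $V$ is smooth and risk averse, with at most linearly growing risk tolerance; see (A1)--(A3) below. Our results are as follows.
\begin{enumerate}
\item Under the signature condition there is exactly one equilibrium, on any horizon, if $\theta$ is a Borel function of time and of a uniformly elliptic diffusion. On a short horizon the same is true for every adapted $\theta$ (Theorem \ref{main}).
\item For strongly concave pairwise criteria, which are quadratic in probabilities, the signature condition gives exactly one equilibrium for every adapted $\theta$ on any horizon (Theorem \ref{pairwise}).
\item Without the signature condition, uniqueness can fail even when $\theta=0$ and $V$ is monotone and concave in the payoff. A smoothed mean--Gini investor has equilibria with arbitrarily low value (Theorem \ref{sunspot}).
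\end{enumerate}
In the first two results uniqueness is among all adapted strategies with a finite moment of a fixed order. No boundedness, BMO or Markov property of the strategy is assumed. Cash-additivity does exclude the wealth-dependent risk aversion allowed in \cite{HJZ17}.

The idea is to take the conditional law $\mu_t$ of terminal wealth as the unknown. It is a measure-valued martingale; see \cite{CKLS} for the calculus of such processes. The equilibrium condition fixes the Hessian product of its volatility with the translation direction. The signature condition reverses the Cauchy--Schwarz inequality for this product, and so bounds the drift of $V(\mu_t)$ from above. To our knowledge this observation is new. We combine it with several known ideas. The contraction in a small BMO ball follows Tevzadze \cite{Tev} and Frei \cite{Frei}. Deriving continuity from a Lyapunov function and a well-chosen scale is in the spirit of the regularity theory of harmonic maps and quadratic systems \cite{Kendall,BF,XZ}. The computation in Section \ref{sec-pair} is modelled on the uniqueness of martingales in nonpositive curvature and on O'Neill's formula \cite{ONeill}. The counterexample exploits the nontransitivity of comparing dice, as in Fishburn \cite{Fish}.

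The paper proceeds as follows. Section \ref{sec-form} sets up the problem, and Section \ref{sec-char} characterizes equilibria. Section \ref{sec-apriori} derives a priori estimates from the signature condition. The three results above are proved in Sections \ref{sec-markov}, \ref{sec-pair} and \ref{sec-sun}, and Section \ref{sec-concl} discusses what remains open. The contraction estimates and the verification of the examples are in appendices.

\section{Problem Formulation}\label{sec-form}

Let $W$ be the coordinate process on the $d$-dimensional Wiener space over $[0,T]$, and let $(\cF_t)$ be its augmented filtration. We write $\E_t$ and $\Law_t$ for the conditional expectation and the conditional law given $\cF_t$, computed by freezing the path up to time $t$. The wealth equation is
\begin{equation}\label{wealth}
dX_t=\theta_t'u_t\,dt+u_t'\,dW_t,\qquad X_0=x_0,
\end{equation}
where $\theta$ is bounded and progressively measurable. A deterministic interest rate can be removed by passing to forward wealth, so we have set it to zero.

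Fix $p\ge2$ and put $\ang{x}=(1+x^2)^{1/2}$. We use the following notation.
\begin{center}
\begin{tabular}{rp{11cm}}
$H^k$:& the Hilbert space of functions $f$ on $\R$ with $\|f\|_k^2=\sum_{j=0}^k\int|f^{(j)}|^2\ang{x}^{-2p}dx<\infty$.\\
$H^{-k}$:& its dual, with norm $\|\cdot\|_{-k}$ and pairing $\sigma(f)$. A norm $\|\cdot\|$ without subscript is $\|\cdot\|_{-2}$.\\
$H_0$:& the set of $\sigma\in H^{-4}$ with $\sigma(1)=0$.\\
$\tau_c$, $L$:& translation and its generator: $(\tau_c\sigma)(f)=\sigma(f(\cdot+c))$ and $(L\sigma)(f)=\sigma(f')$.\\
$\cP_K$, $\cP$:& the set of laws $\mu$ on $\R$ with $\mu(\ang{x}^{2p})\le K$, and $\bigcup_K\cP_K$.\\
$m(\mu)$:& the mean of $\mu$. We call $\mu$ centered if $m(\mu)=0$.\\
$\gamma_y$:& the centered Gaussian law with variance $y\ge 0$.
\end{tabular}
\end{center}
By Sobolev's inequality the Dirac mass $\delta_0$ lies in $H^{-1}$. The translations form a strongly continuous group on each $H^{-k}$, and
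\begin{equation}\label{transl}
\|\tau_c\sigma\|_{-k}\le C\ang{c}^p\|\sigma\|_{-k},\quad
\|L\sigma\|_{-k-1}\le\|\sigma\|_{-k},\quad
\tau_b\sigma-\tau_c\sigma=\int_c^b\tau_xL\sigma\,dx .
\end{equation}
In particular, $x\mapsto\delta_x$ is continuous into $H^{-1}$ and $\|\delta_x\|_{-1}\le C\ang{x}^p$. By Prokhorov's theorem and uniform integrability, $\cP_K$ is therefore a compact convex subset of $H^{-1}$. Differences of Dirac masses span a dense subspace of $H_0$, since only constant functions annihilate all of them.

A progressively measurable strategy $u$ is {\it admissible} if $\E(\int_0^T|u_t|^2dt)^p<\infty$. At time $t$ the investor wishes to maximize
$$J(t;u)=V(\Law_t(X_T)),$$
where $V:\cP\to\R$ is given. For a bounded $\cF_t$-measurable vector $v$, let $u^{t,\varepsilon,v}=u+v{\mathbf 1}_{[t,t+\varepsilon)}$.

\begin{definition}
An admissible strategy $u$ is an equilibrium if, for a.e. $t\in[0,T)$ and every bounded $\cF_t$-measurable $v$,
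$$\limsup_{\varepsilon\downarrow0}\frac{J(t;u^{t,\varepsilon,v})-J(t;u)}{\varepsilon}\le0\quad a.s.$$
\end{definition}
This is the notion of \cite{HJZ17}, except that a null set of times is exempted, as in \cite{WLBYW,WLW}. Our uniqueness statements hold a fortiori if the inequality is required at every $t$. Our existence statements refer to the definition just given.

We now list the assumptions on $V$.
\begin{itemize}
\item[(A1)] $V(\delta_0)=0$, $V(\tau_c\mu)=V(\mu)+c$ and $|V(\mu)|\le C\mu(\ang{x}^{2p})$. Near each point of $\cP$, $V$ is the restriction of a twice continuously Fr\'echet differentiable function on an open subset of $H^{-5}$.
\end{itemize}
The derivative $U_\mu:=DV(\mu)\in H^5$ is the local utility function of Machina \cite{Machina}. By the density noted above, neither $U'_\mu$ nor the restriction of $D^2V(\mu)$ to $H_0$ depends on the extension. Define the {\it risk premium} and the {\it average risk aversion} by
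$$\pi(\mu)=m(\mu)-V(\mu),\qquad a(\mu)=-\mu(U_\mu'').$$
\begin{itemize}
\item[(A2)] $V(\mu)\ge V(\nu)$ whenever $\mu$ is smaller than $\nu$ in the convex order. In particular $\pi\ge0$.
\item[(A3)] There is $a_0>0$ such that $a(\mu)(1+\pi(\mu))\ge a_0$ for all $\mu\in\cP$.
\item[(A4)] ({\it Signature condition.}) For no $\mu\in\cP$ is $D^2V(\mu)$ positive definite on a two-dimensional subspace of $H_0$.
\end{itemize}
Under (A1)--(A3), compactness shows that $\pi$, $1/a$ and $\mu\mapsto U_\mu'\in H^4$ are bounded and Lipschitz for $\|\cdot\|$ on each $\cP_K$.

Call a function {\it tame} if it is $C^\infty$ and it and each of its derivatives are $O(\ang{x}^{p-1})$. The following criteria satisfy (A1)--(A4); see Appendix \ref{app-ex}.
\begin{itemize}
\item[(a)] Mean--deviation criteria $V(\mu)=m(\mu)-\int\varphi(x-m(\mu))\mu(dx)$, with $\varphi$ tame, $\varphi(0)=0$ and $\inf\varphi''>0$.
\item[(b)] Optimized certainty equivalents \cite{BT}, $V(\mu)=\max_c\{c+\int f(x-c)\mu(dx)\}$, with $f$ tame, $f(0)=0$, $f'(0)=1$ and $\sup f''<0$.
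\item[(c)] Every $V$ that satisfies (A1)--(A3) and is quasi-concave on the convex set $\cP$. Quasi-concavity holds in particular for betweenness preferences.
\end{itemize}
A further family appears in Section \ref{sec-pair}. Unless stated otherwise, constants depend only on $V$, $p$ and upper bounds for $T$ and $\|\theta\|_\infty$. They do not depend on $d$.

\section{Necessary and Sufficient Condition for Equilibrium Strategies}\label{sec-char}

In this section we assume (A1)--(A3). We begin with the consequences of cash-additivity.

\begin{lemma}\label{ident}
For $\mu\in\cP$, $c\in\R$ and $\sigma\in H_0$ we have $U'_{\tau_c\mu}(\cdot+c)=U'_\mu$, $\mu(U'_\mu)=1$, and
\begin{equation}\label{hess}
D^2V(\mu)(\sigma,L\mu)=-\sigma(U_\mu'),\qquad D^2V(\mu)(L\mu,L\mu)=a(\mu).
\end{equation}
If (A4) holds, then
\begin{equation}\label{rcs}
D^2V(\mu)(\sigma,\sigma)\le\frac{\sigma(U'_\mu)^2}{a(\mu)} .
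\end{equation}
\end{lemma}
\pf Differentiate $V(\tau_c\mu)=V(\mu)+c$ in the direction $\delta_x-\mu$. This shows that $U_{\tau_c\mu}(x+c)-U_\mu(x)$ does not depend on $x$. Differentiating in $c$ instead gives $DV(\mu)(L\mu)=\mu(U'_\mu)=1$. Differentiating this last identity in the direction $\delta_x-\mu$ gives the first formula in (\ref{hess}) for $\sigma=\delta_x-\mu$, hence for all $\sigma\in H_0$ by density. The second formula is the case $\sigma=L\mu$. If (\ref{rcs}) failed, the Gram matrix of $D^2V(\mu)$ on $(\sigma,L\mu)$ would be positive definite, contradicting (A4).
\eof

Let $\xi\in L^{2p}(\cF_T)$. Then $\delta_\xi$ is square integrable in $H^{-1}$. We associate with $\xi$ the continuous processes
$$\mu_t=\E_t[\delta_\xi]=\Law_t(\xi),\qquad N_t=\E_t[\xi],\qquad \nu_t=\tau_{-N_t}\mu_t=\Law_t(\xi-N_t).$$
Martingale representation gives
$$d\mu_t=\sum_{j=1}^d\sigma^j_t\,dW^j_t,\qquad \sigma_t^j\in H_0,\qquad \E\int_0^T\sum_j\|\sigma_t^j\|_{-1}^2dt<\infty .$$
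Since $\sup_t\E_t\ang{\xi}^{2p}<\infty$ a.s. and each $\cP_K$ is closed, almost every path of $\mu$ stays in $\cP$. We write $\sigma_t(f)$ for the vector $(\sigma^j_t(f))_j$.

The next result is the first-order expansion under a spike variation. Its proof uses a stochastic Lebesgue differentiation argument in the spirit of \cite{HJZ17}.

\begin{proposition}\label{spike}
Let $u$ be admissible and $\xi=X_T$. For a.e. $t$ and every bounded $\cF_t$-measurable $v$,
$$\lim_{\varepsilon\downarrow0}\frac{J(t;u^{t,\varepsilon,v})-J(t;u)}{\varepsilon}
=v'\big(\theta_t+\sigma_t(U'_{\mu_t})\big)-\frac12a(\mu_t)|v|^2\quad a.s.$$
\end{proposition}
\pf Put $R_s=v'(\int_t^s\theta_rdr+W_s-W_t)$. The perturbed terminal wealth is $\xi+R_{t+\varepsilon}$, and its conditional law is $\mu^\varepsilon=\E_t[\tau_{R_{t+\varepsilon}}\mu_{t+\varepsilon}]$. By (\ref{transl}), the map $(c,\sigma)\mapsto\tau_c\sigma$ is $C^2$ from $\R\times H^{-1}$ to $H^{-4}$. It\^o's formula holds for $C^2$ maps between Hilbert spaces \cite{BNVW}, and gives
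$$\mu^\varepsilon-\mu_t=\E_t\int_t^{t+\varepsilon}\tau_{R_s}\Gamma_s\,ds,\qquad
\Gamma_s=v'\theta_sL\mu_s+\sum_jv_jL\sigma^j_s+\frac12|v|^2L^2\mu_s .$$
The stochastic integrals drop out because $\sup_s|R_s|$ has all moments. Both sides are continuous in $\varepsilon$, so the identity holds for all $\varepsilon$ simultaneously.

The processes $\theta L\mu$, $L\sigma$ and $L^2\mu$ are square integrable with values in $H^{-3}$. Hence, for a.e. $t$, the time $t$ is a.s. a Lebesgue point of each of them, and their Hardy--Littlewood maximal functions at $t$ lie in $L^2(\p)$. For such $t$ and any bounded $v$, the random variable
$$\sup_{\varepsilon\le\varepsilon_0}\Big\|\frac1\varepsilon\int_t^{t+\varepsilon}\tau_{R_s}\Gamma_sds-\Gamma_t\Big\|_{-3}$$
is integrable and decreases to $0$ a.s. as $\varepsilon_0\downarrow0$. So does its conditional expectation. Thus $(\mu^\varepsilon-\mu_t)/\varepsilon\to\Gamma_t$ a.s., and the limit we seek is $\Gamma_t(U_{\mu_t})$. Lemma \ref{ident} puts it in the stated form.
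\eof

The following condition is the first-order condition of \cite{LXY}, written in terms of $\mu$.

\begin{theorem}\label{char}
Assume (A1)--(A3). An admissible strategy is an equilibrium if and only if its terminal wealth satisfies
\begin{equation}\label{foc}
\theta_t+\sigma_t(U'_{\mu_t})=0,\qquad dt\otimes d\p\mbox{-a.e.}
\end{equation}
\end{theorem}
\pf Sufficiency follows from Proposition \ref{spike} and $a>0$. For necessity, let $\Lambda_t$ be the left side of (\ref{foc}) and take $v=\Lambda_t/(a(\mu_t)+|\Lambda_t|)$. The limit in Proposition \ref{spike} is then positive on $\{\Lambda_t\ne0\}$.
\eof

We call $\xi\in L^{2p}(\cF_T)$ a {\it solution on} $[t_0,T]$ if $\E_{t_0}\xi=0$ and (\ref{foc}) holds on $[t_0,T]$. By Lemma \ref{ident}, adding an $\cF_t$-measurable variable to $\xi$ does not affect (\ref{foc}) after time $t$. So $\xi-N_t$ is then a solution on $[t,T]$ for each $t\ge t_0$.

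By the $L^q$ theory of linear BSDEs \cite{EPQ}, each $\xi\in L^{2p}(\cF_T)$ is replicated by exactly one initial wealth and one admissible strategy. Adding a constant to $\xi$ does not change the strategy. Hence {\it equilibria correspond one-to-one to solutions on $[0,T]$}, through $\xi=X_T-\E X_T$.

\section{A Priori Estimates Under the Signature Condition}\label{sec-apriori}

In this section and the next we assume (A1)--(A4). We first show that the risk premium detects added noise. Let $\chi_s=\frac12(\delta_{-s}+\delta_s)$.

\begin{lemma}\label{noise}
(i) If $\rho,\nu\in\cP$, $\rho$ is centered and $\rho(|x|)\ge2s\ge0$, then $\pi(\rho*\nu)\ge\pi(\chi_s*\nu)$.

(ii) For $s>0$ and $K\ge1$, we have $\inf_{\nu\in\cP_K}[\pi(\chi_s*\nu)-\pi(\nu)]>0$.

(iii) $\pi(\chi_s)\to\infty$ as $s\to\infty$.
\end{lemma}
\pf (i) For every $z$,
$$\int|x-z|\rho(dx)\ge\max(|z|,2s-|z|)\ge\max(|z|,s)=\int|x-z|\chi_s(dx).$$
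So $\chi_s$ is below $\rho$ in the convex order. Convolution preserves this order, and (A2) applies.

(ii) We have $\chi_s*\nu=\nu+\frac12s^2L^2\nu+o(s^2)$ in $H^{-5}$. So the difference equals $\frac12a(\nu)s^2+o(s^2)$ as $s\downarrow 0$. It is nondecreasing in $s$ by (A2), hence positive for all $s>0$. It is also continuous in $\nu$ on the compact set $\cP_K$.

(iii) Since $\frac{d}{dy}\gamma_y=\frac12L^2\gamma_y$,
\begin{equation}\label{gauss}
\frac{d}{dy}\pi(\gamma_y)=\frac12a(\gamma_y)\ge\frac{a_0}{2(1+\pi(\gamma_y))}.
\end{equation}
Thus $\pi(\gamma_y)\to\infty$. By symmetric truncation, $\pi$ is unbounded on centered laws with compact support. A centered law carried by $[-s,s]$ is below $\chi_s$ in the convex order, and the claim follows.
\eof

The next proposition is the central estimate.

\begin{proposition}\label{apriori}
Let $\lambda=\|\theta\|_\infty^2/(2a_0)$. For every solution $\xi$ on $[t_0,T]$, the process $e^{\lambda t}(1+\pi(\nu_t))$ is a submartingale on $[t_0,T]$. Moreover, for all $q\ge1$ and $t\in[t_0,T]$,
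\begin{equation}\label{moments}
\pi(\nu_t)\le e^{\lambda(T-t)}-1,\qquad \E_t|\xi-N_t|^q\le C_q .
\end{equation}
\end{proposition}
\pf Apply It\^o's formula to $V(\mu_t)$, localizing so that the extensions in (A1) can be used. By (\ref{rcs}), (\ref{foc}) and (A3), the drift is
$$\frac12\sum_jD^2V(\mu_t)(\sigma^j_t,\sigma_t^j)\le\frac{|\theta_t|^2}{2a(\mu_t)}\le\lambda(1+\pi(\mu_t)).$$
Now $\pi(\nu_t)=\pi(\mu_t)=N_t-V(\mu_t)$, and $N$ is a martingale. So $e^{\lambda t}(1+\pi(\nu_t))$ is a local submartingale. By (A1) it is dominated by the uniformly integrable martingale $C\E_t\ang{\xi}^{2p}$, so it is a submartingale. Since $\pi(\nu_T)=0$, the first bound follows. By continuity it holds for all $t$ simultaneously.

Lemma \ref{noise}(i), with $\nu=\delta_0$, and Lemma \ref{noise}(iii) now give $\nu_t(|x|)\le C$ for all $t$. This says that $N$ is bounded in ${\rm BMO}_1$. For continuous martingales the ${\rm BMO}_q$ norms are equivalent, with constants depending only on $q$ (John--Nirenberg; see \cite[Chapter 2]{Kaz}). This is the second bound.
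\eof

In particular, if $\theta=0$, then $\pi(\nu_0)=0$, and Lemma \ref{noise} forces $\xi=0$. Under (A4) the investor does not gamble at fair odds.

From now on, fix $K$ such that $\nu_t\in\cP_K$ for all solutions. The next lemma says that a solution moves little over a short period if its law at the end of the period is nearly known in advance, up to translation.

\begin{lemma}\label{rigid}
For each $\varepsilon>0$ there is $\kappa(\varepsilon)>0$ with the following property. Let $\xi$ be a solution on $[t,T]$, let $t_1\in[t,T]$, and let $\bar\nu$ be an $\cF_t$-measurable centered law in $\cP_K$. If
$$t_1-t\le\kappa(\varepsilon)\quad\mbox{and}\quad\E_t\|\nu_{t_1}-\bar\nu\|\le\kappa(\varepsilon)\ \ a.s.,$$
then $\E_t|N_{t_1}-N_t|^2\le\varepsilon^2$ and $\|\nu_t-\bar\nu\|\le\varepsilon$ a.s.
\end{lemma}
\pf Suppose the hypotheses hold with some $\kappa\le1$. Put $\eta=N_{t_1}-N_t$ and $\rho=\Law_t(\eta)$. All conditional moments of $\eta$ are bounded by (\ref{moments}). We have $\nu_t=\E_t[\tau_\eta\nu_{t_1}]$ and $\rho*\bar\nu=\E_t[\tau_\eta\bar\nu]$. By (\ref{transl}), the Cauchy--Schwarz inequality and the boundedness of $\cP_K$,
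$$\|\nu_t-\rho*\bar\nu\|\le C\sqrt\kappa .$$
All these laws lie in a fixed $\cP_{K'}$, on which $\pi$ is Lipschitz. The submartingale property therefore gives
$$\pi(\rho*\bar\nu)\le\pi(\nu_t)+C\sqrt\kappa\le\E_t\pi(\nu_{t_1})+C\sqrt\kappa\le\pi(\bar\nu)+C\sqrt\kappa .$$
By Lemma \ref{noise}(i) and (ii), $\E_t|\eta|$ is bounded by a constant that tends to $0$ with $\kappa$. The same is true of $\E_t\eta^2\le(\E_t|\eta|\,\E_t|\eta|^3)^{1/2}$ and of $\|\rho*\bar\nu-\bar\nu\|\le C\E_t[|\eta|\ang{\eta}^p]$.
\eof

This lemma confines every solution to a ball in which a contraction argument works.

\begin{proposition}\label{extend}
There is $\kappa_0>0$ with the following property. Let $t_0<t_1\le T$ with $t_1-t_0\le\kappa_0$. Suppose that there is exactly one solution $\xi^1$ on $[t_1,T]$, and that $\nu=\Law_{t_1}(\xi^1)$ satisfies
\begin{equation}\label{osc}
\varpi:=\sup_{t\in[t_0,t_1]}\operatorname*{ess\,sup}\big(\E_t\|\nu-\E_t\nu\|^2\big)^{1/2}\le\kappa_0 .
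\end{equation}
Then there is exactly one solution on $[t_0,T]$.
\end{proposition}
\pf Any solution on $[t_0,T]$ has the form $\xi=\xi^1+\int_{t_0}^{t_1}\zeta_s'dW_s$. For $\xi$ of this form, define
\begin{equation}\label{Phi}
\Phi(\zeta)_s=\zeta_s+\frac{\theta_s+\sigma_s(U'_{\mu_s})}{a(\mu_s)},\qquad s\in[t_0,t_1].
\end{equation}
Then $\xi\in L^{2p}$ is a solution if and only if $\Phi(\zeta)=\zeta$. Let
$$\bmo{\zeta}=\sup_{t\in[t_0,t_1]}\operatorname*{ess\,sup}\Big(\E_t\int_t^{t_1}|\zeta_s|^2ds\Big)^{1/2}.$$
If this norm is finite, then $\xi\in L^{2p}$. We show in Appendix \ref{app-con} that there is $C_1\ge1$ such that, whenever $\bmo\zeta,\bmo{\tilde\zeta}\le\varepsilon\le1$,
\begin{equation}\label{contr}
\begin{array}{rcl}
\bmo{\Phi(\zeta)}&\le& C_1(\sqrt{t_1-t_0}+\varpi+\varepsilon^2),\\[3pt]
\bmo{\Phi(\zeta)-\Phi(\tilde\zeta)}&\le& C_1(\sqrt{t_1-t_0}+\varpi+\varepsilon)\bmo{\zeta-\tilde\zeta}.
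\end{array}
\end{equation}
Take $\varepsilon=1/(6C_1)$, and choose $\kappa_0\le\kappa(\varepsilon)$ with $C_1(\sqrt{\kappa_0}+\kappa_0)\le\varepsilon/2$. Then $\Phi$ is a contraction of the closed ball of radius $\varepsilon$ into itself, and has exactly one fixed point there. By Lemma \ref{rigid}, applied at each $t\in[t_0,t_1]$ with $\bar\nu=\E_t\nu$, the integrand $\zeta$ of every solution lies in this ball.
\eof

\section{Existence and Uniqueness When the Market Is Driven by a Markov Factor}\label{sec-markov}

Let $Y^{t,y}$ be the $\R^n$-valued solution of
$$dY_s=b(s,Y_s)ds+\Sigma(s,Y_s)dW_s,\qquad Y_t=y .$$
\begin{itemize}
\item[(M)] $b$ and $\Sigma$ are Borel, and Lipschitz in $y$ uniformly in time; $b(\cdot,0)$ and $\Sigma$ are bounded; $\Sigma\Sigma'$ is uniformly positive definite; and $\theta_t=\vartheta(t,Y^{0,y_0}_t)$ for some $y_0$ and some bounded Borel function $\vartheta$.
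\end{itemize}
Let $\phi_{t,s}$ be the flow of $\dot y=b(s,y)$, which is uniformly Lipschitz. By \cite{DM,MPZ}, $Y^{t,y}_s$ has a density $f^{t,y}_s$ such that, with $r^2=s-t$,
\begin{equation}\label{aronson}
C^{-1}r^{-n}e^{-C|z-\phi_{t,s}(y)|^2/r^2}\le f^{t,y}_s(z)\le Cr^{-n}e^{-|z-\phi_{t,s}(y)|^2/(Cr^2)} .
\end{equation}
When (M) is in force, constants may also depend on $b$ and $\Sigma$.

\begin{theorem}\label{main}
Assume (A1)--(A4).

(i) There is $T_0>0$, depending only on $V$, $p$ and a bound for $\theta$, such that for $T\le T_0$ there is exactly one equilibrium.

(ii) If (M) holds, then there is exactly one equilibrium for every $T>0$.
\end{theorem}
\pf The only solution on $[T,T]$ is $\xi^1=0$, for which $\nu=\delta_0$ and $\varpi=0$. So (i) follows from Proposition \ref{extend}, with $T_0=\min(1,\kappa_0)$ and $\kappa_0$ computed for horizons at most $1$.

For (ii), we consider all the processes $\theta^{t,y}_s=\vartheta(s,Y_s^{t,y}){\mathbf 1}_{s\ge t}$ at once. Call $t_1$ {\it good} if, for all $(t,y)$ and all $s\in[\max(t,t_1),T]$, the problem with $\theta^{t,y}$ has exactly one solution on $[s,T]$. The time $T$ is good. It suffices to find $h>0$ such that $(t_1-h)^+$ is good whenever $t_1$ is.

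Let $t_1$ be good, let $s\ge\max(t,t_1)$, and let $\xi$ be the solution on $[s,T]$ for $\theta^{t,y}$. Freeze the Brownian path up to time $s$. For almost every frozen path, conditional expectations and stochastic integrals after $s$ commute with freezing, and the factor becomes $Y^{s,z}$ with $z=Y_s^{t,y}$. So the frozen $\xi$ is a solution on $[s,T]$ for $\theta^{s,z}$, and it depends only on the increments of $W$ after $s$. Taking $(t,y)=(s,z)$ and using uniqueness, we see that the solution on $[s,T]$ for $\theta^{s,z}$ is independent of $\cF_s$. Call its law $\bn(s,z)\in\cP_K$. For general $(t,y)$, uniqueness now gives
\begin{equation}\label{markov}
\nu_s=\bn(s,Y^{t,y}_s)\quad a.s.
\end{equation}
For $t<s$ the left side is a random variable and $Y_s^{t,y}$ has a positive density. So $\bn(s,\cdot)$ is Lebesgue measurable for $s>0$.

Lemma \ref{equi} below shows that for each $\varepsilon>0$ there is $r_0>0$, independent of $t_1$, such that $\|\bn(t_1,y)-\bn(t_1,\tilde y)\|\le\varepsilon$ for $|y-\tilde y|\le r_0$. Let $t\le s\le t_1\le s+h$ and write $Y=Y^{t,y}$. Conditional expectation minimizes the mean square error, so (\ref{markov}), (\ref{aronson}) and Chebyshev's inequality give
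$$\E_s\|\nu_{t_1}-\E_s\nu_{t_1}\|^2\le\E_s\|\bn(t_1,Y_{t_1})-\bn(t_1,\phi_{s,t_1}(Y_s))\|^2\le\varepsilon^2+Ch/r_0^2 .$$
Take $\varepsilon=\kappa_0/2$, and then $h\le\kappa_0$ so small that the right side is at most $\kappa_0^2$. Proposition \ref{extend} shows that $(t_1-h)^+$ is good.
\eof

The continuity estimate used above is the only place where the lower bound in (\ref{aronson}) is needed quantitatively.

\begin{lemma}\label{equi}
For each $\varepsilon>0$ there is $r_0>0$ such that $\|\bn(t,y)-\bn(t,\tilde y)\|\le\varepsilon$ whenever $t$ is good and $|y-\tilde y|\le r_0$.
\end{lemma}
\pf Let $\kappa=\kappa(\varepsilon/2)$. If $T-t\le\kappa$, then Lemma \ref{rigid} with $t_1=T$ gives $\|\bn(t,y)-\delta_0\|\le\varepsilon/2$ for all $y$, and we are done. So assume $T-t>\kappa$. We shall find a scale at which $\bn$ is nearly constant on average.

Consider the solution on $[t,T]$ for $\theta^{t,y}$. Put $s_k=t+2^{-k}\kappa$, and let $M$ be a large integer. By (\ref{moments}), the martingale $(N,\mu)$ is bounded in $L^2$ by a constant. Its increments are orthogonal, so there is $k\in\{0,\dots,M-1\}$ with
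$$\E\big[|N_{s_k}-N_{s_{k+1}}|^2+\|\mu_{s_k}-\mu_{s_{k+1}}\|^2\big]\le C/M .$$
We have
$$\nu_{s_k}-\nu_{s_{k+1}}=\tau_{-N_{s_k}}(\mu_{s_k}-\mu_{s_{k+1}})+(\tau_{N_{s_{k+1}}-N_{s_k}}-I)\nu_{s_{k+1}} .$$
Hence (\ref{transl}), (\ref{moments}) and (\ref{markov}) yield
$$\E\|\bn(s_k,Y^{t,y}_{s_k})-\bn(s_{k+1},Y^{t,y}_{s_{k+1}})\|\le C/\sqrt M .$$
Put $r^2=s_{k+1}-t=s_k-s_{k+1}$. By (\ref{aronson}), $Y^{t,y}_{s_{k+1}}$ lies within $r$ of $\phi_{t,s_{k+1}}(y)$ with probability bounded below. By the Markov property there is a point $z$ in this ball such that, with $\bar\nu=\bn(s_{k+1},z)$,
$$\E\|\bn(s_k,Y_{s_k}^{s_{k+1},z})-\bar\nu\|\le C/\sqrt M .$$

Let $R\ge1$, and let ${\mathcal B}$ be the ball of radius $Rr$ around $\phi_{t,s_k}(y)$. Let $|\tilde y-y|\le r$. Both $\phi_{s_{k+1},s_k}(z)$ and $\phi_{t,s_k}(\tilde y)$ are within $Cr$ of the center of ${\mathcal B}$. So (\ref{aronson}) gives $f^{t,\tilde y}_{s_k}\le C_Rf^{s_{k+1},z}_{s_k}$ on ${\mathcal B}$, and $\p(Y^{t,\tilde y}_{s_k}\notin{\mathcal B})\le C/R^2$. Since $\bn$ is bounded,
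$$\E\|\bn(s_k,Y_{s_k}^{t,\tilde y})-\bar\nu\|\le C_R/\sqrt M+C/R^2 .$$
Choose $R$, and then $M$, so that the right side is at most $\kappa$. These choices do not depend on $(t,y)$. Lemma \ref{rigid}, applied to the solution for $\theta^{t,\tilde y}$ with $t_1=s_k$, gives $\|\bn(t,\tilde y)-\bar\nu\|\le\varepsilon/2$ for all $|\tilde y-y|\le r$. The lemma follows with $r_0=(2^{-M}\kappa)^{1/2}\le r$.
\eof

For deterministic coefficients, the Gaussian ansatz used in \cite{LXY,WLBYW} therefore misses no equilibrium under our assumptions.

\begin{corollary}
Assume (A1)--(A4), and let $\theta$ be deterministic. The only equilibrium is $u_t=\theta_t/a(\gamma_{y(t)})$, where
$$\dot y=-|\theta_t|^2/a(\gamma_y)^2,\qquad y(T)=0 .$$
\end{corollary}
\pf The right side of the equation is locally Lipschitz in $y$. By (\ref{gauss}), along a solution we have $-\frac{d}{dt}\pi(\gamma_y)=|\theta_t|^2/(2a(\gamma_y))\le\lambda(1+\pi(\gamma_y))$. So $\pi(\gamma_y)$ and $1/a(\gamma_y)$ stay bounded, and $y$ exists on $[0,T]$. For the stated strategy $\mu_t=\tau_{N_t}\gamma_{y(t)}$ and $\sigma_t=u_tL\mu_t$, so (\ref{foc}) holds. Uniqueness follows from Theorem \ref{main}(ii).
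\eof

\section{Existence and Uniqueness for Pairwise Criteria with General Random Parameters}\label{sec-pair}

Let $k$ be an even, convex and tame function with $k(0)=0$. Define the bilinear forms
$$Q(\sigma,\rho)=\iint k(x-y)\sigma(dx)\rho(dy),\quad B(\sigma,\rho)=Q(L\sigma,\rho),\quad A(\sigma,\rho)=Q(L^2\sigma,\rho).$$
Thus $B$ and $A$ have kernels $k'(x-y)$ and $k''(x-y)$. All three kernels lie in $H^j\otimes H^j$ for every $j$, so the forms are bounded on each $H^{-j}$. They are invariant under a common translation of both arguments. The form $B$ is antisymmetric, and $Q(\sigma,L\rho)=-B(\sigma,\rho)$. A {\it pairwise criterion} is
\begin{equation}\label{pairV}
V(\mu)=m(\mu)-\frac12Q(\mu,\mu).
\end{equation}
It is a quadratic utility in the sense of \cite{CES}, and $k(x)=x^2/2$ gives mean--variance.

Assumption (A1) is clear, and (A2) follows by changing one argument of $Q$ at a time. We have $U_\mu'=1-k'*\mu$, $a(\mu)=A(\mu,\mu)$ and $D^2V=-Q$. Condition (\ref{foc}) becomes
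\begin{equation}\label{pairfoc}
B(\sigma^j_t,\mu_t)=\theta^j_t,\qquad j=1,\dots,d .
\end{equation}
We call $V$ {\it strongly concave} if $\inf k''>0$. This implies (A3). If (A4) also holds, then (\ref{rcs}) says that
\begin{equation}\label{Qhat}
Q_\mu(\sigma,\rho):=Q(\sigma,\rho)+B(\sigma,\mu)B(\rho,\mu)/a(\mu)
\end{equation}
is positive semi-definite on $H_0$. Both properties hold, for example, for
\begin{equation}\label{kex}
k(x)=c_2x^2+c_4x^4+\psi(x)-\psi(0),
\end{equation}
where $p\ge5$, $c_4\ge0$, $\psi$ is a smooth real positive definite function, and $2c_2+\psi''(0)>0$; see Appendix \ref{app-ex}.

\begin{theorem}\label{pairwise}
Let $V$ be a strongly concave pairwise criterion satisfying (A4). For every $T>0$ and every bounded progressively measurable $\theta$, there is exactly one equilibrium.
\end{theorem}
\pf Proposition \ref{stab} below shows that solutions $\xi,\tilde\xi$ on $[0,T]$ for two market prices of risk $\theta,\tilde\theta$ satisfy
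\begin{equation}\label{lip}
\E|\xi-\tilde\xi|\le C\Big(\E\int_0^T|\theta_t-\tilde\theta_t|^2dt\Big)^{1/2},
\end{equation}
with $C$ independent of $d$. This gives uniqueness.

For existence, note that $\theta$ is an $L^2(dt\otimes d\p)$ limit of processes of the form $\vartheta(t,W_{t\wedge t_1},\dots,W_{t\wedge t_l})$, where $\vartheta$ is Borel, continuous in the space variables and bounded by $\|\theta\|_\infty$. Replace each $W_{t\wedge t_i}$ by $W_{t\wedge t_i}+\varepsilon\bar W^i_t$, where the $\bar W^i$ are new independent $d$-dimensional Brownian motions. This turns the argument of $\vartheta$ into a uniformly elliptic factor. With $\varepsilon$ small enough at each step, we obtain uniformly bounded processes $\theta^{(n)}\to\theta$ in $L^2$. Each uses its own finite block $\bar W^{(n)}$ of new Brownian motions, and the blocks are independent.

By Theorem \ref{main}(ii), the market driven by $(W,\bar W^{(n)})$ with market price of risk $(\theta^{(n)},0)$ has a solution $\xi^{(n)}$. It remains a solution when further independent Brownian motions with zero price of risk are added. By (\ref{lip}) and (\ref{moments}), $\xi^{(n)}$ converges in every $L^q$ to some $\xi$. For each $n$, the limit is a function of $W$ and the blocks of index at least $n$. By Kolmogorov's zero--one law, applied conditionally on $W$, it is a function of $W$ alone. The martingales $\mu^{(n)}$ and their $W$-integrands converge in $L^2$ with values in $H^{-1}$. So (\ref{pairfoc}) passes to the limit.
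\eof

\begin{proposition}\label{stab}
Under the assumptions of Theorem \ref{pairwise}, estimate (\ref{lip}) holds with $C$ depending only on $k$, $p$, $T$ and a common bound for $\theta$ and $\tilde\theta$.
\end{proposition}
\pf We compare $\mu_t$ with a suitable translate of $\tilde\mu_t$. The function $c\mapsto Q(\mu_t,\tau_c\tilde\mu_t)$ is strongly convex. Let $c_t$ be its minimizer, so that $c_T=\xi-\tilde\xi$. Suppressing $t$, put
$$\hat\mu=\tau_c\tilde\mu,\quad\hat\sigma^j=\tau_c\tilde\sigma^j,\quad\alpha=A(\mu,\hat\mu)\ge\inf k'',\quad h_j=B(\sigma^j,\hat\mu)+B(\mu,\hat\sigma^j).$$
The minimizer is determined by $B(\mu,\hat\mu)=0$, and is locally a smooth function of $(\mu,\tilde\mu)$. It\^o's formula applied to this identity gives $dc=\beta\,dt+\alpha^{-1}h'dW$, where
\begin{equation}\label{driftc}
\alpha\beta=\sum_j\Big\{B(\sigma^j,\hat\sigma^j)-\big[A(\sigma^j,\hat\mu)+A(\mu,\hat\sigma^j)\big]\frac{h_j}{\alpha}+B(\mu,L^2\hat\mu)\frac{h_j^2}{2\alpha^2}\Big\}.
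\end{equation}
The number $c+\tilde N-N$ is the zero of $x\mapsto B(\nu,\tau_x\tilde\nu)$. This function is bounded at $x=0$ by (\ref{moments}), and its slope is at most $-\inf k''$. So $c+\tilde N-N$ is bounded. After translation by $-N$, both $\mu$ and $\hat\mu$ thus lie in a fixed $\cP_{K'}$. In particular $\alpha\le C$.

Now consider
$$\Psi=Q(\mu-\hat\mu,\mu-\hat\mu)=Q(\mu,\mu)+Q(\tilde\mu,\tilde\mu)-2Q(\mu,\hat\mu).$$
It is bounded, and $\Psi_T=0$. Since $B(\mu-\hat\mu,\mu)=0$, we have $\Psi=Q_\mu(\mu-\hat\mu,\mu-\hat\mu)\ge0$. The drift of $Q(\mu,\hat\mu)$ is $\sum_jQ(\sigma^j,\hat\sigma^j)-|h|^2/(2\alpha)$. With $\Delta^j=\sigma^j-\hat\sigma^j$, the drift of $\Psi$ is therefore
$$\sum_jQ(\Delta^j,\Delta^j)+|h|^2/\alpha .$$
We apply the signature condition at the midpoint $\bar\mu=\frac12(\mu+\hat\mu)$. Antisymmetry and (\ref{pairfoc}) give $2B(\Delta^j,\bar\mu)=h_j+\theta^j-\tilde\theta^j$, while $a(\bar\mu)\ge\alpha/2$. Put $D^2=\sum_jQ_{\bar\mu}(\Delta^j,\Delta^j)\ge0$. By (\ref{Qhat}), the drift of $\Psi$ is at least
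$$D^2-\frac{|h+\theta-\tilde\theta|^2}{2\alpha}+\frac{|h|^2}{\alpha}\ge D^2+\frac{|h|^2}{4\alpha}-\frac{3|\theta-\tilde\theta|^2}{2\alpha}.$$
Localizing and taking expectations, we obtain
\begin{equation}\label{dissip}
\E\int_0^T(D^2+|h|^2)dt\le C\,\E\int_0^T|\theta-\tilde\theta|^2dt .
\end{equation}

It remains to bound $\beta$. Let $S^2=\sum_j(\|\tau_{-N}\sigma^j\|_{-1}^2+\|\tau_{-\tilde N}\tilde\sigma^j\|_{-1}^2)$. Then $|h|\le CS$. Also $\E\int_0^TS^2dt\le C$, by (\ref{transl}), (\ref{moments}) and the Burkholder--Davis--Gundy inequality. By antisymmetry,
$$B(\sigma^j,\hat\sigma^j)=-Q(\Delta^j,L\hat\sigma^j)=-Q_{\bar\mu}(\Delta^j,L\hat\sigma^j)+B(\Delta^j,\bar\mu)B(L\hat\sigma^j,\bar\mu)/a(\bar\mu).$$
Apply the Cauchy--Schwarz inequality to $Q_{\bar\mu}$, and evaluate all forms after translating by $-N$. Then (\ref{driftc}) gives $|\beta|\le C(D+|h|+|\theta-\tilde\theta|)S$. By (\ref{dissip}), $\E|c_T-c_0|$ is bounded by the right side of (\ref{lip}). Finally, $c_0$ is deterministic and $\E c_T=0$, so $\E|c_T|\le2\E|c_T-c_0|$.
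\eof

\section{Non-Uniqueness Without the Signature Condition}\label{sec-sun}

Take $\theta=0$. Let $V$ be the pairwise criterion (\ref{pairV}), where $k$ is smooth, even and convex, with
\begin{equation}\label{gini}
k(0)=0,\qquad k''(0)>0,\qquad k'(x)=\tfrac12\sgn(x)\ \mbox{ for }|x|\ge1 .
\end{equation}
This is a smoothed version of the mean--Gini criterion of Yitzhaki \cite{Yit}.

\begin{theorem}\label{sunspot}
This criterion satisfies (A1)--(A3). It is strictly increasing for first-order stochastic dominance, and $\xi\mapsto V(\Law(\xi))$ is concave. Nevertheless, for $\theta=0$ and every $T>0$ it has, besides $u=0$, a continuum of equilibria $u^\ell$, $\ell\ge1$, with
$$J(0;u^\ell)=x_0-\ell/4-{\rm const}.$$
For every $t<T$ and every bounded $\cF_t$-measurable $v$, each $u=u^\ell$ satisfies $J(t;u^{t,\varepsilon,v})\le J(t;u)$ for all small $\varepsilon$.
\end{theorem}
\pf {\it Step 1: the criterion.} We have already seen (A1) and (A2). Monotonicity follows from $U'_\mu\ge\frac12$, and concavity from the convexity of $k$. For (A3), let $\xi_1,\xi_2$ be independent with law $\mu$, and put $D=\E|\xi_1-\xi_2|$. Since $k(x)\ge(|x|-1)/2$, we have $D\le1+4\pi(\mu)$. By Markov's inequality, some interval of length $4D$ has mass at least $\frac12$. Choose $r>0$ with $k''\ge k''(0)/2$ on $[-r,r]$, and cut this interval into at most $1+4D/r$ pieces of length at most $r$. The Cauchy--Schwarz inequality gives
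$$a(\mu)\ge\frac{k''(0)}2\,\p(|\xi_1-\xi_2|\le r)\ge\frac{k''(0)}{8(1+4D/r)},$$
which proves (A3).

{\it Step 2: a family of tied laws.} Call two laws {\it tied} if $B$ vanishes on the pair. For the laws below, distinct atoms are at distance at least $1$. So a tie means that, in independent draws, each law is equally likely to give the larger number.

Let $w=(\sqrt{17}-1)/8$, so that $4w^2+w=1$, and let $c=1-2w>0$. Let $Z$ be the random variable on $\{0,1,2,\dots\}$ whose probabilities satisfy
$$p_j=c{\mathbf 1}_{j=0}+wp_{j-1}+wp_{j-2}.$$
It is a sum of a geometric number of steps, each uniform on $\{1,2\}$. For $y-x\ge2$ define
\begin{align*}
G(x,y)&=\tfrac12\Law(x-Z)+\tfrac12\Law(y+Z),\\
G_+(x,y)&=c\,\delta_y+(1-c)\,G(x-2,y+1),\\
G_-(x,y)&=c\,\delta_x+(1-c)\,G(x-1,y+2).
\end{align*}
The recursion for $p_j$ gives $G=\frac12G_++\frac12G_-$. We claim that each of these three decompositions is into two tied laws. For $G_+$ this is clear, because $G(x-2,y+1)$ has half its mass on each side of $y$. The same argument applies to $G_-$.

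To treat $G$, let $\tilde Z$ be an independent copy of $Z$. Put $g_i=\p(Z-\tilde Z=i)=\sum_jp_jp_{j-i}$ and $S=g_0+g_1$. The recursion gives
$$g_1=g_2=wS,\qquad g_0=c^2+w(g_1+g_2).$$
Hence $c^2=(1-w-2w^2)S=2w^2S$. By symmetry, $\E\sgn(Z-\tilde Z-1)=-S$. Now draw independently from $G_+$ and $G_-$, and split the expected sign of the difference according to whether each draw is on the left ($\le x$) or on the right ($\ge y$). The case right/left contributes $(c+w)^2$, and left/right contributes $-w^2$. Each of the other two cases contributes $-cw-w^2S$. Thus
$$2B(G_+,G_-)=(c+w)^2-w^2-2cw-2w^2S=c^2-2w^2S=0 .$$

{\it Step 3: the strategy.} Let $t_i=T(1-2^{-i})$, and start from $(x,y)=(-\ell,\ell)$. In round $n=0,1,\dots$, the increment of $W^1$ over $[t_{2n},t_{2n+1}]$ selects a sign, each with probability $\frac12$. The increment over $[t_{2n+1},t_{2n+2}]$ then decides to stop, with probability $c$. On stopping, set $\xi=y$ if the sign is $+$, and $\xi=x$ if it is $-$. Otherwise replace $(x,y)$ by $(x-2,y+1)$ or $(x-1,y+2)$ respectively, and go to the next round.

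The number of rounds is geometric, so $\xi$ has all moments. Iterate the decompositions of Step 2; the remainder after $n$ rounds has mass $(1-c)^n$. This shows that, before stopping, $\mu_{t_{2n}}=G(x,y)$ and $\mu_{t_{2n+1}}=G_\pm(x,y)$ for the current pair and sign. In particular $\xi$ has law $G(-\ell,\ell)$ and mean $0$. Let $u^\ell$ replicate $x_0+\xi$. Two independent copies of $\xi$ lie on opposite sides with probability $\frac12$, and then their distance is $2\ell+Z+\tilde Z$. Otherwise their distance does not depend on $\ell$. With (\ref{gini}) this gives the stated value.

{\it Step 4: the equilibrium property.} Let $t_i\le t<t+\varepsilon\le t_{i+1}$. On $[t_i,t_{i+1}]$, the law $\mu_s$ moves on the segment between two tied $\cF_{t_i}$-measurable laws, which coincide after stopping. Since $B$ is bilinear and antisymmetric, any two points of this segment are tied. Hence
$$\E_{t+\varepsilon}[U'_{\mu_t}(\xi)]=1-B(\mu_{t+\varepsilon},\mu_t)=1 .$$
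With $\eta=v'(W_{t+\varepsilon}-W_t)$, the convexity of $k$ gives
$$V(\Law_t(\xi+\eta))-V(\Law_t(\xi))\le\E_t[U'_{\mu_t}(\xi)\eta]=\E_t[\eta]=0 .$$
\eof

For mean--variance, two laws are tied when they have the same mean. That relation is transitive, so a chain of tied decompositions cannot lead to different sure outcomes. The construction above works because the tie relation of (\ref{gini}) is not transitive.

\section{Concluding Remarks}\label{sec-concl}

In \cite{HJZ17}, uniqueness was proved by using the linearity of the equilibrium equations. Our results show that, for cash-additive criteria in the markets considered here, linearity can be replaced by a condition on the signature of the Hessian in the probabilities. Smoothness, monotonicity and concavity in the payoff cannot take its place. In Theorem \ref{sunspot}, each self prefers never trading to the gamble in progress, yet none can gain by deviating alone.

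We do not claim that (A4) is necessary for each individual criterion. We also do not know whether the Markov assumption in Theorem \ref{main}(ii) can be removed for all criteria satisfying (A1)--(A4). Incomplete markets, wealth-dependent risk aversion and non-smooth criteria such as rank-dependent utility are not covered. In an incomplete market, (\ref{foc}) holds only in the traded directions, so the proof of Proposition \ref{apriori} would need a further idea.

\appendix

\section{Derivation of (\ref{contr})}\label{app-con}

Fix $t\in[t_0,t_1]$. Formula (\ref{Phi}) is unchanged on $[t,t_1]$ by an $\cF_t$-measurable translation. So we may take $N_s=\int_t^s\zeta'dW$, $\eta=N_{t_1}$ and $\mu_s=\E_s[\tau_\eta\nu]$. Objects built from $\tilde\zeta$ carry a tilde. Put $\bar\nu=\E_t\nu$ and $\beta=\bmo{\zeta-\tilde\zeta}$. Recall that $\nu,\bar\nu\in\cP_K$, so both are bounded in $H^{-1}$.

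For a random variable $F\ge0$, write $F\lesssim x$ if $(\E_tF^q)^{1/q}\le C_qx$ for every $q\ge2$. By H\"older's inequality such bounds can be multiplied. For a process $Z$ on $[t,t_1]$, put
$$S_k(Z)=\sup_s\|Z_s\|_{-k},\qquad I_k(Z)=\Big(\int_t^{t_1}\|Z_s\|_{-k}^2ds\Big)^{1/2},$$
and omit $k$ for real or vector processes. The energy inequalities \cite[Chapter 2]{Kaz} and the Burkholder--Davis--Gundy inequality, both valid for continuous martingales in a Hilbert space, give
$$S(N)+I(\zeta)\lesssim\varepsilon,\qquad S(N-\tilde N)+I(\zeta-\tilde\zeta)\lesssim\beta,\qquad\|\nu-\bar\nu\|\lesssim\varpi .$$
In particular all the factors $\ang{\cdot}^p$ produced by (\ref{transl}) below are $\lesssim1$.

We have $\mu_s-\bar\nu=\E_s[\tau_\eta(\nu-\bar\nu)+(\tau_\eta-I)\bar\nu]$ and $\mu_s-\tilde\mu_s=\E_s[(\tau_\eta-\tau_{\tilde\eta})\nu]$. So (\ref{transl}) and Doob's inequality give
\begin{equation}\label{A1}
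S_1(\mu)\lesssim1,\qquad S_2(\mu-\bar\nu)\lesssim\varpi+\varepsilon,\qquad S_2(\mu-\tilde\mu)\lesssim\beta .
\end{equation}
Next let $e=\tau_\eta\nu-\bar\nu-\eta L\bar\nu$. Then
\begin{align*}
e&=\tau_\eta(\nu-\bar\nu)+\int_0^\eta(\tau_x-I)L\bar\nu\,dx,\\
e-\tilde e&=\int_{\tilde\eta}^\eta\big[\tau_xL(\nu-\bar\nu)+(\tau_x-I)L\bar\nu\big]dx .
\end{align*}
Since $\|(\tau_x-I)L\bar\nu\|_{-3}\le C|x|\ang{x}^p$, we obtain
\begin{equation}\label{A2}
\|e\|_{-3}\lesssim\varpi+\varepsilon^2,\qquad\|e-\tilde e\|_{-3}\lesssim(\varpi+\varepsilon)\beta .
\end{equation}
Define
$$Z_s=\sigma_s-\zeta_sL\mu_s=(\sigma_s-\zeta_sL\bar\nu)-\zeta_sL(\mu_s-\bar\nu).$$
The first bracket is the integrand of the martingale $\E_s[e]$. By the Burkholder--Davis--Gundy inequality, (\ref{A1}) and (\ref{A2}),
$$I_3(Z)\lesssim\varpi+\varepsilon^2,\qquad I_3(Z-\tilde Z)\lesssim(\varpi+\varepsilon)\beta .$$
Now recenter: put $R_s=\tau_{-N_s}Z_s$ and $\nu_s=\tau_{-N_s}\mu_s$. Comparing $\tau_{-N_s}$ with $\tau_{-\tilde N_s}$ costs one more derivative, so
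\begin{equation}\label{A3}
I_4(R)\lesssim\varpi+\varepsilon^2,\qquad I_4(R-\tilde R)\lesssim(\varpi+\varepsilon)\beta,\qquad\sup_s\|\nu_s-\tilde\nu_s\|\lesssim\beta .
\end{equation}

Since $(L\mu)(U'_\mu)=-a(\mu)$, Lemma \ref{ident} turns (\ref{Phi}) into
$$\Phi(\zeta)_s=\frac{\theta_s+R_s(U'_{\nu_s})}{a(\nu_s)} .$$
As $\bmo\zeta\le1$, the law $\nu_s=\E_s[\tau_{\eta-N_s}\nu]$ lies in a fixed $\cP_{K'}$. On this set $1/a$ and $U'\in H^4$ are bounded and Lipschitz. Therefore
\begin{align*}
|\Phi(\zeta)_s|&\le C(|\theta_s|+\|R_s\|_{-4}),\\
|\Phi(\zeta)_s-\Phi(\tilde\zeta)_s|&\le C\|R_s-\tilde R_s\|_{-4}+C(|\theta_s|+\|R_s\|_{-4})\|\nu_s-\tilde\nu_s\| .
\end{align*}
Together with (\ref{A3}) and $I(\theta)\le C\sqrt{t_1-t_0}$, these give (\ref{contr}).

\section{Verification of the Examples}\label{app-ex}

Every two-dimensional subspace of $H_0$ contains a nonzero point of any given hyperplane through the origin. So (A4) holds if each $D^2V(\mu)$ is negative semi-definite on some such hyperplane. Note also that, for tame $f$, the map $c\mapsto f(\cdot-c)$ is smooth into $H^5$.

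(a) The formula for $V$ defines a smooth function on $H^{-5}$, and (A1) follows. The convexity of $\varphi$ gives (A2), and $a(\mu)=\int\varphi''(x-m(\mu))\mu(dx)\ge\inf\varphi''$ gives (A3). The function $V$ is affine along directions $\sigma$ with $\sigma(x)=0$, which gives (A4).

(b) The maximizer $c$ is the unique root of $\mu(f'(\cdot-c))=1$. The implicit function theorem gives the local extensions, and $\mu(f)\le V(\mu)\le m(\mu)$ gives the growth bound and $V(\delta_0)=0$. The concavity of $f$ gives (A2). We have $U_\mu=f(\cdot-c)$, so $a\ge-\sup f''$. Finally $D^2V(\mu)(\sigma,\sigma)=\sigma(f'(\cdot-c))^2/a(\mu)$ has rank one.

(c) Suppose $D^2V(\mu)$ is positive definite on a plane in $H_0$. By density, we may assume that the plane consists of signed measures carried by a finite set. By continuity, we may replace $\mu$ by a nearby law that charges every point of this set. Pick $\sigma\ne0$ in the plane with $\sigma(U_\mu)=0$. Then $\mu+s\sigma\in\cP$ for small $|s|$, and $s\mapsto V(\mu+s\sigma)$ has a strict local minimum at $0$. This contradicts quasi-concavity.

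For (\ref{kex}), the function $-\psi''$ is positive definite, so $k''\ge2c_2+\psi''(0)>0$. If $\sigma(1)=\sigma(x)=0$, then
$$Q(\sigma,\sigma)=6c_4\,\sigma(x^2)^2+\iint\psi(x-y)\sigma(dx)\sigma(dy)\ge0 .$$
So $D^2V=-Q$ is negative semi-definite on a hyperplane of $H_0$.

\begin{thebibliography}{99}

\bibitem{BF} A. Bensoussan and J. Frehse, Smooth solutions of systems of quasilinear parabolic equations, {\it ESAIM Control Optim. Calc. Var.} 8 (2002), 169--193.

\bibitem{BT} A. Ben-Tal and M. Teboulle, An old-new concept of convex risk measures: the optimized certainty equivalent, {\it Math. Finance} 17 (2007), 449--476.

\bibitem{BKM} T. Bj\"ork, M. Khapko and A. Murgoci, On time-inconsistent stochastic control in continuous time, {\it Finance Stoch.} 21 (2017), 331--360.

\bibitem{BNVW} Z. Brze\'zniak, J. van Neerven, M. Veraar and L. Weis, It\^o's formula in UMD Banach spaces and regularity of solutions of the Zakai equation, {\it J. Differential Equations} 245 (2008), 30--58.

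\bibitem{CES} S. H. Chew, L. G. Epstein and U. Segal, Mixture symmetry and quadratic utility, {\it Econometrica} 59 (1991), 139--163.

\bibitem{CKLS} A. M. G. Cox, S. K\"allblad, M. Larsson and S. Svaluto-Ferro, Controlled measure-valued martingales: a viscosity solution approach, {\it Ann. Appl. Probab.} 34 (2024), 1987--2035.

\bibitem{DM} F. Delarue and S. Menozzi, Density estimates for a random noise propagating through a chain of differential equations, {\it J. Funct. Anal.} 259 (2010), 1577--1630.

\bibitem{EPQ} N. El Karoui, S. Peng and M. C. Quenez, Backward stochastic differential equations in finance, {\it Math. Finance} 7 (1997), 1--71.

\bibitem{Fish} P. C. Fishburn, Nontransitive measurable utility, {\it J. Math. Psych.} 26 (1982), 31--67.

\bibitem{Frei} C. Frei, Splitting multidimensional BSDEs and finding local equilibria, {\it Stochastic Process. Appl.} 124 (2014), 2654--2671.

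\bibitem{Ham} Y. Hamaguchi, Small-time solvability of a flow of forward-backward stochastic differential equations, arXiv:1902.11178.

\bibitem{HJZ12} Y. Hu, H. Jin and X. Y. Zhou, Time-inconsistent stochastic linear--quadratic control, {\it SIAM J. Control Optim.} 50 (2012), 1548--1572.

\bibitem{HJZ17} Y. Hu, H. Jin and X. Y. Zhou, Time-inconsistent stochastic linear--quadratic control: characterization and uniqueness of equilibrium, {\it SIAM J. Control Optim.} 55 (2017), 1261--1279; arXiv:1504.01152.

\bibitem{HJZ21} Y. Hu, H. Jin and X. Y. Zhou, Consistent investment of sophisticated rank-dependent utility agents in continuous time, {\it Math. Finance} 31 (2021), 1056--1095.

\bibitem{Kaz} N. Kazamaki, {\it Continuous Exponential Martingales and BMO}, Lecture Notes in Math. 1579, Springer, 1994.

\bibitem{Kendall} W. S. Kendall, Probability, convexity, and harmonic maps with small image I: uniqueness and fine existence, {\it Proc. London Math. Soc.} 61 (1990), 371--406.

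\bibitem{LXY} Z. Liang, J. Xia and F. Yuan, Dynamic portfolio selection for nonlinear law-dependent preferences, arXiv:2311.06745.

\bibitem{Machina} M. J. Machina, ``Expected utility'' analysis without the independence axiom, {\it Econometrica} 50 (1982), 277--323.

\bibitem{MPZ} S. Menozzi, A. Pesce and X. Zhang, Density and gradient estimates for non degenerate Brownian SDEs with unbounded measurable drift, {\it J. Differential Equations} 272 (2021), 330--369.

\bibitem{ONeill} B. O'Neill, The fundamental equations of a submersion, {\it Michigan Math. J.} 13 (1966), 459--469.

\bibitem{Strotz} R. H. Strotz, Myopia and inconsistency in dynamic utility maximization, {\it Rev. Econ. Stud.} 23 (1955), 165--180.

\bibitem{Tev} R. Tevzadze, Solvability of backward stochastic differential equations with quadratic growth, {\it Stochastic Process. Appl.} 118 (2008), 503--515.

\bibitem{TW} T. Wang, Uniqueness of equilibrium strategies in dynamic mean-variance problems with random coefficients, arXiv:1802.01078.

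\bibitem{WLBYW} Y. Wang, J. Liu, A. Bensoussan, K.-F. C. Yiu and J. Wei, On stochastic control problems with higher-order moments, {\it SIAM J. Control Optim.} 63 (2025), 1560--1589.

\bibitem{WLW} Y. Wang, J. Liu and J. Wei, Equilibrium strategies for stochastic control problems with higher-order moments and applications to portfolio selection, arXiv:2504.04113.

\bibitem{XZ} H. Xing and G. \v{Z}itkovi\'c, A class of globally solvable Markovian quadratic BSDE systems and applications, {\it Ann. Probab.} 46 (2018), 491--550.

\bibitem{Yit} S. Yitzhaki, Stochastic dominance, mean variance, and Gini's mean difference, {\it Amer. Econ. Rev.} 72 (1982), 178--185.

\end{thebibliography}

\end{document}
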